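# Stochastic trust region method with exact steps: the admissible failure probability and the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic trust region method SMOP for multi-objective problems is known to converge when the probabilities of model failure are summable. We ask how large a constant failure probability can be when the trust region subproblem is solved exactly. For $q$ objectives, under the smoothness and parameter assumptions of the original analysis, a failure probability of at most $c\,4^{-q}$ gives almost sure convergence of the marginal function to zero, with expected iteration complexity $O(\epsilon^{-2})$. Our main result is that this dependence on $q$ cannot be made polynomial. For large $q$ we construct a convex problem and adversarial models with failure probability at most $\exp(-c'q^{1/3})$ such that, with probability close to one, the marginal function does not tend to zero. In the example the iterates are bounded and only one objective ever has an inaccurate model.

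## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}\ (f_1(x),\dots,f_q(x))^T,$$
where the smooth functions $f_i$ are accessible through random models that are occasionally wrong. The aim is to drive the marginal function $\omega$ of Fliege and Svaiter [2] to zero.

For one objective, trust region methods tolerate a fixed probability of model failure. This is proved in [4] for exact function values and in [5] for estimated ones. The expected complexity $O(\epsilon^{-2})$ is obtained in [6]. Nonsmooth scalar problems are treated in [7], where the nonsmooth term is known exactly, and in [8], where the estimation errors satisfy a tail bound. An adaptive proximal framework for weakly convex problems is given in [9]. In the opposite direction, [11] shows that the probability threshold of probabilistic direct search is essentially necessary.

For several objectives, Krejić, Krklec Jerinkić and Rutešić [1] introduced SMOP, a stochastic counterpart of the method in [3]. It builds a model of each $f_i$ and works with the maximum of these models. Their convergence theorem requires bounded iterates, independence across the objectives and summable failure probabilities. By the Borel–Cantelli lemma, the last condition allows only finitely many failures. The related method ASMOP [10] uses additional sampling and is specific to finite sums. We are not aware of a result that says whether SMOP tolerates a fixed failure probability, or how such a probability must depend on $q$.

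### 1.1 Contributions

We study SMOP with *exact steps*, meaning that the step minimizes the model over the trust region. Fix the parameters of the method and the constants in Assumptions 1–3, subject to (4) below. Let $p^*(q)$ be the supremum of the failure probabilities for which $\omega(X_k)\to0$ almost surely on all instances with $q$ objectives, in every dimension. We prove that for all large $q$
$$c\,4^{-q}\ \le\ p^*(q)\ \le\ \exp(-c'q^{1/3}),\tag{1}$$
where $c,c'>0$ depend only on the factor by which the radius is updated.

The left inequality is Theorem 1. For exact steps it removes the summability, independence and boundedness assumptions of [1], and it adds a complexity bound. The right inequality is Theorem 2. Its example is convex and satisfies every assumption of [1] except summability. Consequently, summability cannot be replaced by a bound on the failure probability that is independent of $q$, or even inverse polynomial in $q$.

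Several ideas are borrowed. Our Lyapunov function modifies the Moreau envelope, which plays that role in [12], and the treatment of the radius follows [5, 6]. The geometry of exact minimization over a ball is studied in [13].

The example uses a long steepest descent path of a convex function. Such paths are studied in [14, 15]. We also recall informal announcements in 2026 of paths whose length is exponential in the dimension, and we do not claim that phenomenon as new. What we need is a long path for a maximum of *few affine functions*. We obtain one from the reflection technique of [16, 17] and the disjunctive formulation of [18]. An extended formulation of a parabola is used for a different lower bound in [19].

## 2 Preliminaries

Norms are Euclidean unless indicated, and $B(x,\delta)$ is a closed ball. For a nonempty $S\subseteq\{1,\dots,q\}$ let
$$\omega_S(x)=\min\{\|g\|: g\in \operatorname{co}\{\nabla f_i(x): i\in S\}\}=-\min_{\|d\|\le1}\max_{i\in S}\langle\nabla f_i(x),d\rangle .$$
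The marginal function is $\omega=\omega_{\{1,\dots,q\}}$. Its zeros are the Pareto critical points, and $\omega\le\omega_S$. If every gradient is perturbed by at most $e$, then $\omega_S$ changes by at most $e$.

We write $\phi=\max_i f_i$, so that $\partial\phi(x)=\operatorname{co}\{\nabla f_i(x): f_i(x)=\phi(x)\}$.

At iteration $k$ the method receives approximate functions $\tilde f_i$, vectors $g_i$ and matrices $H_k^i$. It forms
$$\tilde m_{k,i}(d)=\tilde f_i(x_k)+\langle g_i,d\rangle+\tfrac12\langle d,H_k^id\rangle,\qquad \tilde m_k=\max_i\tilde m_{k,i},\qquad\tilde\phi=\max_i\tilde f_i .$$
The number $\omega_m(x_k)$ is defined like $\omega(x_k)$, with $g_i$ in place of $\nabla f_i(x_k)$.

**Definition 1.** The model $\tilde m_{k,i}$ is $(c_f,c_g)$ fully linear if, for all $\|d\|\le\delta_k$,
$$|f_i(x_k+d)-\tilde m_{k,i}(d)|\le c_f\delta_k^2,\qquad\|\nabla f_i(x_k+d)-\nabla\tilde m_{k,i}(d)\|\le c_g\delta_k .$$

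### 2.1 Stochastic framework

The random iterates and radii are $X_k$ and $\Delta_k$, with realizations $x_k$ and $\delta_k$. They are adapted to a filtration $\mathcal F_k$, which describes the past before the $k$-th models are drawn. Let $I_k$ be the event that all $q$ models are fully linear, and let $\bar I_k$ be its complement.

**Definition 2.** The models have failure probability at most $p$ if $\mathbb P(\bar I_k\mid\mathcal F_k)\le p$ for all $k$.

This bounds the probability that *some* model fails. The decay in (1) is therefore not the effect of a union bound over the objectives.

## 3 Algorithm

**Algorithm 1** (SMOP [1] with exact steps).

- **Step 0.** Choose $x_0$, $\Theta>0$, $0<\delta_0<\delta_{\max}$, $\eta_1\in(0,1)$ and $\gamma>1$.
- **Step 1.** Form $\tilde m_k$.
- **Step 2.** Let $d_k$ minimize $\tilde m_k$ over $B(0,\delta_k)$.
- **Step 3.** The iteration is successful if $\omega_m(x_k)>\Theta\delta_k$ and
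$$\rho_k=\frac{\tilde\phi(x_k)-\tilde\phi(x_k+d_k)}{\tilde m_k(0)-\tilde m_k(d_k)}\ge\eta_1 .$$
In that case $x_{k+1}=x_k+d_k$ and $\delta_{k+1}=\min\{\delta_{\max},\gamma\delta_k\}$. Otherwise $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/\gamma$.
- **Step 4.** Increase $k$ and return to Step 1.

In [1], Step 2 may return any $d_k\in B(0,\delta_k)$ such that
$$\tilde m_k(0)-\tilde m_k(d_k)\ge\tfrac12\omega_m(x_k)\min\{\delta_k,\omega_m(x_k)/\beta_k\},\qquad\beta_k=1+\max_i\|H_k^i\|.\tag{2}$$
Such a step always exists [1, Lemma 2]. Hence the exact step satisfies (2), and Algorithm 1 is an instance of SMOP. For first order models, Step 2 is a second order cone program.

## 4 Convergence analysis

A failure can increase $\phi$ by an amount of order $\delta_k$, while a correct step may decrease it only by an amount of order $\omega(x_k)\delta_k$. We therefore replace $\phi$ by an envelope $V$ for which the two effects are comparable. Lemma 2 bounds the increase of $V$, Lemma 3 bounds its decrease, and Theorem 1 combines them. The following assumptions are those of [1].

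**Assumption 1.** Each $f_i$ is of class $C^2$ and bounded below.

**Assumption 2.** $\|\nabla^2f_i(x)\|\le c_h$ for all $i$ and $x$, and $\beta_k\le c_b$ for all $k$.

**Assumption 3.** Each $\tilde f_i$ has an $L$-Lipschitz gradient, and $\|\nabla\tilde f_i(x_k)-g_i\|\le c_a\delta_k$.

It follows that every $\omega_S$ is $c_h$-Lipschitz and that
$$\phi(z)\ge\phi(y)+\langle g,z-y\rangle-\tfrac{c_h}2\|z-y\|^2\qquad\text{for } g\in\partial\phi(y).\tag{3}$$
Throughout this section we suppose that Assumptions 1–3 hold and that
$$\Theta\ge4c_f+4c_g+2c_h.\tag{4}$$
This is implied by the condition $\Theta\ge4(c_f+L+c_g+c_a+c_h/2)/\eta_1$ imposed in [1].

**Lemma 1.** There is $c_*>0$, independent of $n$ and $q$, such that the following hold on $I_k$.

a) If $\delta_k\le c_*\omega(x_k)$, then iteration $k$ is successful.

b) If iteration $k$ is successful, then $\omega(x_k)\ge(\Theta-c_g)\delta_k$ and $\phi(x_{k+1})\le\min_{B(x_k,\delta_k)}\phi+2c_f\delta_k^2$.

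*Proof.* On $I_k$ we have $|\omega(x_k)-\omega_m(x_k)|\le c_g\delta_k$ and $|\phi(x_k+d)-\tilde m_k(d)|\le c_f\delta_k^2$ for $\|d\|\le\delta_k$. This gives b).

Assumptions 2 and 3 give $|\tilde\phi(x_k+d_k)-\tilde m_k(d_k)|\le c_\rho\delta_k^2$ with $c_\rho=c_a+(L+c_b)/2$. Put $1/c_*=c_g+2\Theta+c_b+2c_\rho/(1-\eta_1)$. Under the hypothesis of a), $\omega_m(x_k)\ge(1/c_*-c_g)\delta_k>\max\{\Theta,c_b\}\delta_k$. Then (2) yields $|\rho_k-1|\le2c_\rho\delta_k/\omega_m(x_k)\le1-\eta_1$. ∎

Let $M=2^q$ and $K=3\cdot10^6M^2\Theta$. For nonempty $S$ put $w_S=1/M$ and $\lambda_S(x)=10\,\omega_S(x)$. Put $w_\emptyset=1$ and $\lambda_\emptyset=0$. Define
$$V(x)=\min\Big\{v+\frac K2\Big(\sum_Sw_S(\|z_S-x\|+t_S)\Big)^2:\ t_S\ge0,\ \ \phi(z_S)\le v+\lambda_S(x)t_S\ \text{ for all }S\Big\}.$$
The minimum is taken over $v$ and the pairs $(z_S,t_S)$. It is attained because $v\ge\phi_*:=\inf\phi$. The term $S=\emptyset$ alone would give the Moreau envelope. Each remaining term measures progress at one of the slopes that $\phi$ can have near $x$.

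Given $x$, fix a minimizer and write
$$r_S=\|z_S-x\|+t_S,\qquad r=r_\emptyset,\qquad N=\sum_Sw_Sr_S .$$
By minimality, $t_\emptyset=0$, $r$ is the distance from $x$ to $\{\phi\le v\}$, and $r_S\le r$. Hence $r\le N\le2r$, and
$$\phi(z_\emptyset)+\tfrac K2r^2\le V(x)\le\phi(z)+2K\|z-x\|^2\qquad\text{for all }z.\tag{5}$$

Suppose that some pairs $(z_S',t_S')$ with $t_S'\le r$ are feasible for $x$ and this $v$, and let $\|x'-x\|\le\delta$. These pairs are feasible for $x'$ once $v$ is raised by $10c_hr\delta\le5\Theta r\delta$. Therefore
$$V(x')\le v+5\Theta r\delta+\frac K2\Big(\sum_Sw_S(\|z_S'-x'\|+t_S')\Big)^2.\tag{6}$$

Finally, let $\hat x$ minimize the $(K-c_h)$-strongly convex function $\psi(z)=\phi(z)+\frac K2\|z-x\|^2$, and put $D(x)=\|x-\hat x\|$.

**Lemma 2.** The function $D$ is $3$-Lipschitz, and $\omega\le2KD$. Moreover, $r\le4D(x)$ and $D(x)\le19r$. If $\|x'-x\|\le\delta$, then
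$$V(x')\le V(x)+20K(D(x)+\delta)\delta .$$

*Proof.* Since $K(x-\hat x)\in\partial\phi(\hat x)$, we have $\omega(x)\le(K+c_h)D(x)$. Adding the inequalities (3) at $\hat x$ and $\hat x'$ gives $(K-c_h)\|\hat x-\hat x'\|\le K\|x-x'\|$. Hence $D$ is $3$-Lipschitz.

Let $e=\|z_\emptyset-\hat x\|$ and $z^\theta=z_\emptyset+\theta(\hat x-z_\emptyset)$ for $\theta\in[0,1]$. Strong convexity gives $\psi(z^\theta)\le\psi(z_\emptyset)-\theta Ke^2/3$. By (5), $\psi(z_\emptyset)\le\psi(z^\theta)+\frac32K\|z^\theta-x\|^2$. Thus $\frac29\theta e^2\le\|z^\theta-x\|^2$.

For $\theta=1$ we obtain $e\le3D(x)$, so $r\le4D(x)$. For $\theta=1/18$ we obtain $e/9\le r+e/18$, so $D(x)\le r+e\le19r$.

Finally, (6) applied to the minimizing pairs gives
$$V(x')-V(x)\le5\Theta r\delta+\tfrac K2\big((N+2\delta)^2-N^2\big)\le5K(r+\delta)\delta\le20K(D(x)+\delta)\delta .\qquad∎$$

**Lemma 3.** Let $\omega(x)\ge(\Theta-c_g)\delta$, let $x_+\in B(x,\delta)$, and suppose that $\phi(x_+)\le\min_{B(x,\delta)}\phi+2c_f\delta^2$. Then
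$$V(x_+)\le V(x)-\frac{\Theta}{1200}(D(x)+\delta)\delta .$$

*Proof.* By Lemma 2 it suffices to prove a decrease of $\Theta(r+\delta)\delta/60$.

Let $\bar x$ minimize $\phi$ over $B(x,\delta)$, and let $y$ minimize $\phi$ over $B(x,\delta/2)$. On $B(x,\delta)$ we have $\omega\ge(\Theta-c_g-c_h)\delta>0$. Hence both points lie on the boundaries of their balls, and
$$\mu\frac{x-\bar x}{\delta}\in\partial\phi(\bar x),\qquad\mu_1\frac{x-y}{\delta/2}\in\partial\phi(y)$$
for some $\mu,\mu_1\ge(\Theta-c_g-c_h)\delta$. For any $z$, with $s=\|z-x\|$, inequality (3) gives
$$\phi(z)\ge\phi(\bar x)+\mu(\delta-s)-\tfrac{c_h}2(\delta+s)^2,\tag{7}$$
$$\phi(z)\ge\phi(y)+\mu_1(\delta/2-s)-\tfrac{c_h}2(\delta/2+s)^2.\tag{8}$$
By (5) and (7),
$$\mu(\delta-r)-\tfrac{c_h}2(\delta+r)^2+\tfrac K2r^2\le V(x)-\phi(\bar x)\le2K\delta^2.\tag{9}$$
If $r\ge3\delta$, this implies $\mu r\ge(K/2-2K/9-c_h)r^2$. Therefore
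$$r\ge3\delta\quad\Longrightarrow\quad\mu\ge Kr/4.\tag{10}$$

a) Suppose that $r\le\delta$ or $\mu\le K\delta/4$. Then $r\le3\delta$ by (10). With $\mu'=\min\{\mu,K\delta/4\}$ we have $\mu(\delta-r)\ge\mu'(\delta-r)$. Using $\frac12(\delta+r)^2\le0.6\delta^2+3r^2$ in (9), we get
$$V(x)-\phi(\bar x)\ge\mu'\delta-0.6c_h\delta^2-\mu'r+\tfrac K4r^2\ge\mu'\delta-0.6c_h\delta^2-\frac{\mu'^2}{K}\ge\tfrac34\mu'\delta-0.6c_h\delta^2 .$$
Also $V(x_+)\le\phi(x_+)\le\phi(\bar x)+2c_f\delta^2$ and $\mu'\ge(\Theta-c_g-c_h)\delta$. By (4),
$$V(x)-V(x_+)\ge(0.75\,\Theta-0.75c_g-1.35c_h-2c_f)\delta^2\ge0.075\,\Theta\delta^2\ge\Theta(r+\delta)\delta/60 .$$

b) Suppose that $r>\delta$ and $\mu>K\delta/4$. Then $\mu\ge Kr/12$ by (10), so $\varepsilon:=\Theta r/\mu\le(500M)^{-2}$. By (4), both $c_hr$ and $2c_fr$ are at most $\varepsilon\mu/2$.

We first show that no term of $N$ grows by much. Inequality (3) at $\bar x$ can be rewritten as
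$$(1-c_h\delta/\mu)\|z-\bar x\|^2\le\|z-x\|^2-\delta^2+\frac{2\delta}\mu(\phi(z)-\phi(\bar x)).\tag{11}$$
With $z=x_+$ this gives $\|x_+-\bar x\|\le\sqrt{2\varepsilon}\,\delta$. Put $t_S'=t_S$. Put $z_S'=z_S$ if $\phi(z_S)\le\phi(\bar x)$, and $z_S'=\bar x$ otherwise. These pairs are feasible for $x$ and $v$. By (11), $\|z'_S-\bar x\|\le(1+c_h\delta/\mu)\|z_S-x\|$, so
$$\|z_S'-\bar x\|+t_S'\le r_S+\varepsilon\delta.\tag{12}$$

Next we find one term that decreases. Let $A=\{i:f_i(y)=\phi(y)\}$ and $\mu_0=\omega_A(y)\le\mu_1$. Apply (7) with $z=y$, and apply (3) with the shortest subgradient at $y$. This gives
$$\tfrac12\mu\delta-\tfrac98c_h\delta^2\le\phi(y)-\phi(\bar x)\le\tfrac32\mu_0\delta+\tfrac98c_h\delta^2 .$$
Hence $\mu_0\ge\mu/4$. Since $|\omega_A(x)-\mu_0|\le c_h\delta/2\le\mu_0/5$, the number $\lambda=\lambda_A(x)$ satisfies
$$2\mu\le8\mu_0\le\lambda\le12\mu_0\le12\mu_1.\tag{13}$$

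Redefine $z_A'=\bar x$ and $t_A'=(\phi(\bar x)-v)/\lambda$. This pair is feasible, since $r>\delta$ implies $\phi(\bar x)>v$. With $s=\|z_A-x\|\le r$ we have
$$r_A-t_A'\ge s+\frac{\phi(z_A)-\phi(\bar x)}\lambda .$$
If $s\ge\delta/4$, then (7) gives $\phi(z_A)-\phi(\bar x)\ge-\frac32\mu s$, and so $r_A-t_A'\ge s/4\ge\delta/16$. If $s<\delta/4$, then (8) and $\phi(y)\ge\phi(\bar x)$ give $\phi(z_A)-\phi(\bar x)\ge\mu_1\delta/5$, and so $r_A-t_A'\ge\delta/60$.

In both cases $t_A'\le r_A-\delta/60\le r$. Together with (12),
$$\sum_Sw_S(\|z_S'-x_+\|+t_S')\le N-\frac\delta{60M}+2\varepsilon\delta+2\sqrt{2\varepsilon}\,\delta\le N-\frac\delta{120M}.$$
Now (6) and $N\ge r>\delta$ give
$$V(x_+)\le V(x)+5\Theta r\delta-\frac{Kr\delta}{240M}\le V(x)-\Theta(r+\delta)\delta .\qquad∎$$

**Theorem 1.** Suppose that Assumptions 1–3 and (4) hold, and that the models have failure probability at most
$$p=10^{-13}(\gamma-1)\gamma^{-3}\,4^{-q}.$$
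Then Algorithm 1 satisfies $\omega(X_k)\to0$ almost surely. Moreover, $k_\epsilon=\min\{k:\omega(X_k)\le\epsilon\}$ satisfies $\mathbb E\,k_\epsilon\le C\epsilon^{-2}$ for $0<\epsilon\le1$. The constant $C$ depends only on $\phi(x_0)-\phi_*$, the parameters of the method, and $c_f,c_g,c_a,c_b,L$.

*Proof.* Put
$$Z_k=(D(X_k)+\Delta_k)\Delta_k,\qquad\nu=\frac\Theta{9600\gamma^2},\qquad\sigma=(1-1/\gamma)\nu,\qquad\Psi_k=V(X_k)-\phi_*+\nu Z_k .$$
Each $\Psi_k$ is nonnegative, and it is bounded because $\|X_k-x_0\|\le k\delta_{\max}$.

An unsuccessful iteration leaves $V$ unchanged and gives $Z_{k+1}\le Z_k/\gamma$. A successful one gives $Z_{k+1}\le4\gamma^2Z_k$, since $D$ is $3$-Lipschitz. Lemmas 1–3 therefore yield
$$\Psi_{k+1}-\Psi_k\le(-\sigma+22K\,\mathbf 1_{\bar I_k})Z_k .$$
Since $p\le\sigma/(44K)$,
$$\mathbb E(\Psi_{k+1}-\Psi_k\mid\mathcal F_k)\le-\tfrac\sigma2Z_k.\tag{14}$$
In particular, $\sum_kZ_k<\infty$ and $\Delta_k\to0$ almost surely.

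Let $\bar\delta=\min\{c_*\epsilon,\delta_0/\gamma\}$ and $U_k=\max\{0,1+\log_\gamma(\bar\delta/\Delta_k)\}$. Then $U_0=0$ and $U_{k+1}\le U_k+1$. Suppose that $\omega(X_k)>\epsilon$. If $\Delta_k\le\bar\delta$, then $U_{k+1}=U_k-1$ on $I_k$ by Lemma 1, so the conditional drift of $U_k$ is at most $-1/2$. If $\Delta_k>\bar\delta$, then $Z_k\ge\bar\delta^2$.

In both cases $\Psi_k+\sigma\bar\delta^2U_k/4$ has conditional drift at most $-\sigma\bar\delta^2/8$. Hence
$$\mathbb E\,k_\epsilon\le\frac{8\Psi_0}{\sigma\bar\delta^2}.$$
This is the stated bound, because $V(x_0)\le\phi(x_0)$ and $D(x_0)^2\le2(\phi(x_0)-\phi_*)/\Theta$.

The same argument applies from any starting index. So, almost surely, $\omega(X_j)\le\epsilon$ for infinitely many $j$. If $j$ is the last such index not exceeding $k$, then $\omega\le2KD$ gives
$$\omega(X_k)\le\epsilon+c_h\Delta_j+\frac{2Kc_h}\epsilon\sum_{i>j}Z_i .$$
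Thus $\limsup_k\omega(X_k)\le\epsilon$ almost surely, for every $\epsilon>0$. ∎

**Remark.** Suppose in addition that all gradients are bounded by $G>\epsilon$. Replace the nonempty sets $S$ by indices $j=1,\dots,M$, where now $M=\lceil\log_{3/2}(12G/\epsilon)\rceil$ and $\lambda_j=(3/2)^j\epsilon$. The sets were needed only to obtain (13). If $\omega(x)>\epsilon$ in Lemma 3, then $\epsilon/2<\mu_0\le G$, so some $\lambda_j$ satisfies (13). The bound on $\mathbb E\,k_\epsilon$ for this $\epsilon$ therefore holds for every $q$ when $4^{-q}$ is replaced by $M^{-2}$.

## 5 A convex counterexample

### 5.1 Overview

Notation introduced in this section is independent of that in Section 4.

In the example, every objective increases with one coordinate $v$. A rare run of consecutive failures moves the iterate to the beginning of a long descent path. While the exact steps follow this path, they hardly change the other coordinates. Isolated failures can then accumulate and move a second block of variables to the beginning of a larger copy of the path.

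After several repetitions, the accumulated failures are used to raise $v$. The gain outweighs the rarity of the initial run, so $v$ drifts upwards. For this to work, the path must be about $p^{-2}$ times longer than the distance between its endpoints. We produce such a path with only $O(\log^2(1/p))$ affine functions.

### 5.2 A long descent path

**Lemma 4** (reflection technique, [16, 17]). Let $0<\beta<1$ and $N=2^l$. The cone $\mathcal C(\beta,N)$ generated by $(1,\beta^i,\beta^{2i})$, $0\le i\le N$, is a linear image of a cone in $\mathbb R^{l+2}$ defined by $2l+2$ linear inequalities.

*Proof.* The case $N=1$ is clear. The linear function $\ell(\xi)=\beta^{-2N}\xi_3-\xi_1$ is nonnegative on $\mathcal C(\beta,N)$. With $e=(1,0,-\beta^{2N})$, the map $\xi\mapsto\xi+\ell(\xi)e$ sends generator $i$ to a positive multiple of generator $2N-i$. Hence
$$\mathcal C(\beta,2N)=\{\xi+\tau e:\ \xi\in\mathcal C(\beta,N),\ 0\le\tau\le\ell(\xi)\}.\qquad∎$$

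**Lemma 5.** Let $J\ge1$ and $N=4^J$. There are points $P_0,\dots,P_N\in\mathbb R^{J+1}$ such that $P_N=0$, $\|P_0\|=0.9^JN$, and each $T_i=P_{i+1}-P_i$ is a unit vector. There is also a function $\Phi(x,y)$, the maximum of $O(J^2)$ affine functions of $O(J^2)$ variables, with the following properties.

a) For each $i<N$ there is an affine function $A_i$, whose gradient is a negative multiple of $T_i$, such that $\Phi(x,y)\ge A_i(x)$ everywhere.

b) For each $x\in[P_i,P_{i+1}]$ there is $y$ with $\Phi(x,y)=A_i(x)$.

c) $\Phi(0,0)=0$, and $\Phi(x,y)\ge\kappa\|(x,y)\|$ for some $\kappa>0$.

*Proof.* Let $b=1/5$. By induction on $J$ we construct the points, a polyhedron $Q$ and an affine function $w(x,y)$ with two properties. First, $Q$ contains points $(P_i,y_i)$ at which $w=b^i$, for $0\le i\le N$. Second,
$$w\ge b^i-(1-b)b^i\langle T_i,x-P_i\rangle\quad\text{on }Q,\qquad0\le i<N.\tag{15}$$
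For $J=0$ take $P_0=1$, $P_1=0$, $Q=\mathbb R$ and $w=b+(1-b)x$.

*The new path.* As in the Koch curve, each segment is replaced by four, but the bump points in a new coordinate direction. We use the following constants.

| $a$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\xi_a$ | $0$ | $1$ | $9/5$ | $13/5$ |
| $h_a$ | $0$ | $0$ | $3/5$ | $0$ |
| $(\alpha_a,\beta_a)$ | $(1,0)$ | $(4/5,\,3/5)$ | $(4/5,\,-3/5)$ | $(1,0)$ |

For $k=4i+a$ put $P_k'=(\frac{18}5P_i+\xi_aT_i,\ h_a)$, with $P'_{4N}=0$. Then $T_k'=(\alpha_aT_i,\beta_a)$ is a unit vector and $\|P_0'\|=\frac{18}5\|P_0\|$. For all $k=4i+a\ge0$ put $u_k=b^i(1-\frac29\xi_a)$ and $z_k=h_a$.

*The new polyhedron.* The set $Q'$ consists of $(x,z)$ and auxiliary variables that satisfy
$$(\tfrac5{18}x,y)\in Q,\qquad(\tau_a,U_a,V_a)\in\mathcal C(b,N),\qquad(\tau_a,V_a,W_a)\in\mathcal C(b^2,N)\qquad(a=0,\dots,3),$$
$$\sum_a\tau_a=1,\qquad z=\sum_ah_a\tau_a,\qquad w(\tfrac5{18}x,y)\le u:=\sum_a(1-\tfrac29\xi_a)U_a .$$
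Put $w'=\sum_ab^aW_a$. By Lemma 4, this adds $O(J+1)$ variables and constraints.

For $k=4i+a$ choose $(\tau_a,U_a,V_a,W_a)=(1,b^i,b^{2i},b^{4i})$, set the other three quadruples to zero, and interpolate $y$ between $y_i$ and $y_{i+1}$. This gives a point of $Q'$ over $P_k'$ with $w'=b^k$.

*Verification of (15).* Consider any point of $Q'$. If $\tau_a=0$, the corresponding quadruple vanishes. Otherwise $(U_a,V_a)/\tau_a$ lies on or above the increasing broken line through the points $(b^i,b^{2i})$. Likewise, $(V_a,W_a)/\tau_a$ lies on or above the one through $(b^{2i},b^{4i})$. Hence $(U_a,W_a)/\tau_a$ lies on or above the broken line through $(b^i,b^{4i})$. It follows that $(u,z,w')$ is a convex combination of the points $(u_l,z_l,b^l)$, plus a nonnegative multiple of $(0,0,1)$.

Fix $k=4i+a<4N$ and put $e(u)=\frac92b^{-i}(u_k-u)$. We claim that
$$\alpha_ae(u_l)+\beta_a(z_l-z_k)\ge\frac{1-b^{l-k}}{1-b}\qquad\text{for all }l\ge0.\tag{16}$$
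For $l=4i'+a'$, the slope $(b^l-b^{l+1})/(u_l-u_{l+1})$ equals $\frac{18}5b^{3i'+a'}/\alpha_{a'}$, which is nonincreasing in $l$. So the broken line through the points $(u_l,b^l)$ is convex, and the right side of (16) is at most $e(u_l)/\alpha_a$. Also $\beta_a(z_l-z_k)\ge0$ for all $l$. This proves (16) when $\alpha_a=1$, and also when $l\le k$, since then $e(u_l)\le0$.

For $l=k+1$ both sides of (16) equal $1$. In the remaining case $a\in\{1,2\}$ and $l\ge k+2$. Then $e(u_l)\ge8/5$, so the left side is at least $32/25>1/(1-b)$. The claim is proved.

By (16), on $Q'$ we have
$$w'\ge b^k-(1-b)b^k\big(\alpha_ae(u)+\beta_a(z-z_k)\big).$$
The constraint $w\le u$ and the induction hypothesis give $e(u)\le\langle T_i,x-\frac{18}5P_i\rangle-\xi_a$. This proves (15) for $Q'$.

*The function $\Phi$.* Translate $y$ so that $y_N=0$. Write the final polyhedron as $Q=\{\max_lG_l\le0\}$, with $O(J^2)$ affine functions $G_l$. Let $A_i$ be the right side of (15) minus $b^N$. By Farkas' lemma, for large $\Lambda$ the function
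$$\Phi_0=w-b^N+\Lambda\max\{0,\max_lG_l\}$$
dominates every $A_i$ on the whole space.

On the $i$-th segment of the broken line through the points $(P_i,y_i)$ we have $\Phi_0=A_i$. On this line $\Phi_0$ vanishes only at the origin, and it is linear on the last segment. So $\Phi_0\ge\kappa'\|(x,y)\|_\infty$ there for some $\kappa'>0$. The function $\Phi=\max\{\Phi_0,\kappa'\|(x,y)\|_\infty\}$ has properties a)–c). ∎

### 5.3 The problem and the models

Fix $p\in(0,1/2]$ and put
$$J=\lceil\log_{10/9}(8/p^2)\rceil,\quad N=4^J,\quad l_0=\lceil\log_\gamma(4N)\rceil,\quad m=l_0+3,\quad R_j=\lceil1/p\rceil^{j-1}.$$
Then $N\ge8/p^2$ and $\|P_0\|\le p^2N/8$. Let $\hat\Phi(x,y,\theta)$ be obtained from $\Phi$ by multiplying the constant term of each affine piece by $\theta$. For $\theta>0$ it equals $\theta\Phi(x/\theta,y/\theta)$, so it has property c) in $(x,y)$.

The variables of the problem are $z=(x^1,y^1,\dots,x^m,y^m)$ and three scalars $s,v,t$. For a small $\zeta\in(0,1)$, to be fixed in Lemma 6, let
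$$F=\zeta^{m+1}v+\max_{1\le j\le m}\zeta^j\,\hat\Phi\big(x^j/R_j,\ y^j/\zeta,\ \zeta s\big).$$
The factors $\zeta^j$ give priority to earlier blocks. The variable $s$ sets the size of the paths, and no objective will depend on $t$. We can write $F=\max\{\ell_2,\dots,\ell_q\}$ with linear functions $\ell_i$. Both $q$ and the dimension are $O(mJ^2)$.

Let $h=\min\{c_h,L,c_g,2c_f\}$. The objective $f_1$ is a smooth convex function of $v$ that equals $v^4/4-1$ near $v=0$ and has second derivative at most $h$. For $i\ge2$ let $f_i=\chi(\ell_i)$. Here $\chi$ is smooth, convex and bounded below, it equals the identity on $[-1,\infty)$, and $\chi''$ is so small that $\|\nabla^2f_i\|\le h$.

Choose $\varrho\in(0,1)$ such that on $\mathcal U=\{\|(z,s,v)\|<\varrho\}$ we have $|\ell_i|<1/4$, $f_1=v^4/4-1$ and $|v|^3\le\zeta^{m+1}$. Then choose $v_0>0$ with
$$4v_0\in\delta_0\gamma^{\mathbb Z},\qquad10v_0<\varrho,\qquad4\gamma v_0\le\delta_0,\qquad16\Theta v_0<\zeta^{m+1},\qquad3v_0^2<\Theta .$$
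We shall arrange that
$$0<v\le v_0\ \text{ and }\ \|(z,s)\|\le v_0/2\ \text{ at all iterates},\qquad\delta_k\le4v_0\ \text{ at all accepted steps}.\tag{17}$$
The trust regions of accepted steps then lie in $\mathcal U$, and the cap $\delta_{\max}$ is never active. At every iterate
$$\omega=v^3,$$
because $\|\nabla f_1\|=v^3$ and all objectives have derivative at least $v^3$ with respect to $v$. Let $\delta(v)$ be the largest element of $\delta_0\gamma^{\mathbb Z}$ that is smaller than $v^3/\Theta$.

We take $H_k^i=0$ and use two kinds of iterations.

*Accurate iterations.* Here $\tilde f_i=f_i$ and $g_i=\nabla f_i(x_k)$ for all $i$, so all models are fully linear. If $\delta_k>\delta(v)$, the iteration is unsuccessful. If $\delta_k=\delta(v)$, then $\tilde m_k(d)=\tilde\phi(x_k+d)=F(x_k+d)$ on the trust region. In that case $\rho_k=1$, and the method moves to the minimizer of $F$ over the ball. We call this a *descent step*. It does not change $t$. If $z=0$ and $s>0$, it only lowers $v$, by $\delta(v)$.

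*Forced iterations.* Let $d$ be a unit vector whose $(z,s,v)$ part has norm at most $1/2$. We choose the sign of its $t$ component so that $td_t\le0$, which keeps $|t|\le1$. Put
$$\tilde f_1(x)=2-\langle d,x-x_k\rangle,\qquad g_1=-d,$$
and keep the other models accurate. The first model then dominates on the trust region, so $d_k=\delta_kd$ and $\rho_k=1$.

Let $e_v$ and $e_t$ be the coordinate vectors of $v$ and $t$. Along $(-e_v+\operatorname{sign}(d_t)e_t)/\sqrt2$, the first model decreases at rate at least $(\sqrt3-1)/(2\sqrt2)>1/4$. The other models decrease at rate $\zeta^{m+1}/\sqrt2$. Thus $\omega_m\ge\zeta^{m+1}/4>\Theta\delta_k$ whenever $\delta_k\le4v_0$, and the step is accepted.

At every iteration an independent coin shows heads with probability $p$. A forced iteration may be used only on heads.

*Jumps.* A *jump of order $l$* starts with radius $\delta(v)$ and uses $l+1$ consecutive forced iterations. The first $l$ change only $t$ and enlarge the radius. The last one makes a prescribed displacement of $(z,s,v)$, of norm at most $\gamma^l\delta(v)/2$.

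The attempt ends at the first tail, so it succeeds with probability $p^{l+1}$. If the first coin shows tails, a descent step is made. Any other failed attempt leaves $(z,s,v)$ unchanged. Before each descent step or attempted jump, accurate unsuccessful iterations reduce the radius to $\delta(v)$.

### 5.4 A trial with positive drift

Suppose that $\delta(v)$ has a constant value $\delta$ during the moves below. Since $F$ is positively homogeneous, we may measure lengths in units of $\delta$. Call a point *ready* if $z=0$ and $|s-1/\zeta|\le1$ in these units. A *trial* starts at a ready point and has three phases.

1. Attempt a jump of order $l_0$ that sets $x^1=P_0$ and $s=1/\zeta$. This displacement is allowed, because $\|P_0\|+1\le2N\le\gamma^{l_0}/2$. If the attempt fails, the trial ends.

2. Perform stages $j=1,\dots,m$, where stage $j$ has $NR_j$ rounds. In each round, attempt a jump of order $0$ and, if it succeeds, follow it by a descent step. Every round thus contains exactly one descent step.
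   - For $j<m$, the jumps translate $x^{j+1}$ in the direction of $P_0$, by $1/2$ at a time, until the total translation is $R_{j+1}P_0$. The last such move is shortened if necessary, and later jumps of the stage change only $t$. If the total is not reached during the stage, go to phase 3.
   - For $j=m$, each jump adds $1/2$ to $v$.

3. Make descent steps until $z=0$.

**Lemma 6.** If $\zeta$ is small enough, a trial has a bounded number of steps and ends at a ready point. The increment $Y$ of $v$, in units of $\delta$, has a distribution that depends neither on the starting ready point nor on $\delta$. Moreover, $\mathbb EY\ge2$.

*Proof.* Translating $v$ adds a constant to $F$, and a successful first jump resets $s$. This proves the statement about the distribution, and it lets us take $v=0$ at the start when we compute descent steps. If phase 1 fails, then $Y\in\{-1,0\}$ and the point stays ready.

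Suppose that phase 1 succeeds. Fix one of the finitely many outcomes of the coins used in phase 2, and let $\zeta\to0$. Define an *ideal* trajectory that makes the same jumps. In stage $j$, each of its descent steps moves $x^j$ one unit along the path $R_jP_0,\dots,R_jP_N$ and changes nothing else. Since $R_j$ is an integer, each such step lies in one segment. Along the ideal trajectory $s=1/\zeta$, all $y$ variables vanish, and in stage $j$ the blocks before $j$ vanish.

We show by induction that the actual trajectory differs from the ideal one by $o(1)$ in phase 2. Jumps preserve this property. Consider a descent step in stage $j$, whose ideal version moves $x^j$ from $\bar x$ to $\bar x+T_i$. Let $d$ be the actual step and let $d^j$ be its $x^j$ component.

Fix $\theta\in(0,1)$. Modify the ideal point by setting $x^j=\bar x+\theta T_i$ and $y^j=\zeta y$, where $y$ is given by Lemma 5b) for $(\bar x+\theta T_i)/R_j$. For small $\zeta$ the modified point lies in the actual trust region. At this point
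$$\zeta^{-j}F=A_i\big((\bar x+\theta T_i)/R_j\big)+o(1).$$
At the new iterate, Lemma 5a) and $\zeta s\to1$ give
$$\zeta^{-j}F\ge A_i\big((\bar x+d^j)/R_j\big)-o(1).$$
The new iterate minimizes $F$ over the trust region, so $\liminf\langle T_i,d^j\rangle\ge\theta$. Since $\|d\|\le1$ and $\theta<1$ is arbitrary, $d^j\to T_i$ and all other components of $d$ tend to zero. This completes the induction.

Phase 3 therefore starts with $\|z\|=O(1)$ and $s=1/\zeta+o(1)$. Each descent step has the form $d=-g/\|g\|$, where $g$ is a subgradient of $F$ at the new point.

Suppose that $z\ne0$ at the new point. Then $g$ combines subgradients of the active blocks with convex weights $\theta_j$, and each active block is nonzero. By Lemma 5c) and convexity, the $(x,y)$ part of a subgradient of $\hat\Phi$ at such a block has inner product at least $\kappa\|(x,y)\|$ with $(x,y)$. With $\tau=\max_j\theta_j\zeta^j\ge\zeta^m/m$, we obtain
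$$\langle g_z,z\rangle\ge0,\qquad\|g_z\|\ge\kappa\tau/R_m,\qquad|g_s|+|g_v|=O(\zeta\tau).$$
So the step changes $s$ and $v$ by $O(\zeta)$, and it decreases $\|z\|^2$ by at least $\|d_z\|^2\ge1/2$. There are only $O(1)$ such steps.

The final step ends at $z=0$ and lowers $v$ by at most $1$. It does not change $s$. Indeed, $F$ does not depend on $s>0$ when $z=0$, so any length spent on $s$ could instead be used to lower $v$. Hence, for small $\zeta$, the trial ends at a ready point, and its descent steps lower $v$ by at most $2$ in total.

It remains to estimate the gain. The number of successful jumps in stage $j$ is binomial with mean $pNR_j$. By Chebyshev's inequality, it is less than half its mean with probability at most $4/(pNR_j)$. These probabilities sum to at most $8/(pN)\le1/2$. For $j<m$, half the mean suffices to complete the translation, because
$$2R_{j+1}\|P_0\|\le2\cdot\frac{2R_j}p\cdot\frac{p^2N}8=\frac{pNR_j}2 .$$
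So with probability at least $p^{l_0+1}/2$, the last stage raises $v$ by at least $pNR_m/4\ge2p^{-m}$. Therefore
$$\mathbb EY\ge p^{l_0+1-m}-2=p^{-2}-2\ge2.\qquad∎$$

### 5.5 Failure of convergence

**Theorem 2.** Fix any parameters of Algorithm 1, any positive $c_f,c_g,c_h,c_a,L$, and any $c_b\ge1$. There is a constant $C$, depending only on $\gamma$, with the following property. Let $p\in(0,1/2]$, $q\ge C\log^3(1/p)$ and $\varepsilon\in(0,1)$. Then there are convex $C^\infty$ objectives $f_1,\dots,f_q$ in at most $C\log^3(1/p)$ variables, a starting point, and random first order models such that:

a) Assumptions 1–3 hold and the iterates are uniformly bounded.

b) The models of $f_2,\dots,f_q$ are always their first order Taylor polynomials. The same holds for $f_1$ with conditional probability at least $1-p$ at each iteration. All these Taylor models are fully linear.

c) With probability at least $1-\varepsilon$, $\omega(X_k)=\omega(x_0)>0$ for infinitely many $k$.

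*Proof.* We use the problem of Section 5.3, with $\zeta$ given by Lemma 6. Since $mJ^2=O(\log^3(1/p))$, it has the required size. For larger $q$ we repeat $f_2$. As $Y$ is bounded and has positive mean, there is $\theta>0$ with $\mathbb Ee^{-\theta Y}\le1$.

For small $\delta\in\delta_0\gamma^{\mathbb Z}$, the set $\{v:\delta(v)=\delta\}$ is the interval
$$\mathcal I_\delta=\big((\Theta\delta)^{1/3},\ (\gamma\Theta\delta)^{1/3}\big].$$
Let $\bar v$ be its midpoint and $4W\delta$ its length. Then $W$ is a constant multiple of $\delta^{-2/3}$.

We choose small radii $\delta^{(1)},\delta^{(2)},\dots$ below and divide the run into cycles. Cycle $l$ starts at
$$(z,s,v)=(0,\ \delta^{(l)}/\zeta,\ v_0).$$
The point $x_0$ is the start of the first cycle, with $t=0$.

Write $\delta=\delta^{(l)}$. The cycle begins with descent steps, which change only $v$, until $v$ enters $\mathcal I_\delta$. The map $v\mapsto v-v^3/\Theta$ is increasing on $[0,v_0]$, so $v$ enters within $\gamma\delta$ of the upper endpoint. For small $\delta$ the point is then ready and $v>\bar v$. From there we repeat the following rule.

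- If $v>\bar v$, attempt a jump of order $\log_\gamma(4v_0/\delta)$ to the start of cycle $l+1$. The displacement has norm at most $2v_0$, so it is allowed.
- If $\bar v-W\delta<v\le\bar v$, perform a trial.
- If $v\le\bar v-W\delta$, abandon the construction and use only accurate iterations from then on.

In units of $\delta$, a trial uses bounded radii and moves the point by a bounded amount. So for small $\delta$ it keeps $v$ in $\mathcal I_\delta$, and (17) holds throughout. The radius is at least $\delta(v)$ initially and after each move, as Section 5.3 requires. Every $\tilde f_i$ is either $f_i$ or affine, and $g_i$ is its gradient. This proves a) and b).

Each uninterrupted series of trials follows a failed jump to the next cycle, and it starts with $v>\bar v-\delta$. Its increments are independent copies of $\delta Y$, so it ends almost surely. The process $e^{-\theta v/\delta}$, observed between trials, is a supermartingale. By the maximal inequality, the series ends in abandonment with probability at most $e^{-\theta(W-1)}$.

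A jump to the next cycle succeeds with probability $\pi=p^{1+\log_\gamma(4v_0/\delta)}$. The expected number of attempts is therefore at most $1/\pi$. Hence the cycle ends almost surely, and it ends in abandonment with probability at most
$$\pi^{-1}e^{-\theta(W-1)} .$$
This tends to zero as $\delta\to0$, because $\pi^{-1}$ grows like a power of $1/\delta$ while $W$ grows like $\delta^{-2/3}$.

Choose $\delta^{(l)}$ so that this bound is at most $2^{-l}\varepsilon$. Then all cycles are completed with probability at least $1-\varepsilon$. At the start of each cycle, $\omega=v_0^3=\omega(x_0)$. ∎

Only one model can fail in this example, so the accuracy events of the $q$ objectives are conditionally independent. The joint independence condition of [1] thus holds with $\alpha_k\equiv1-p$. Since the parameters are arbitrary, they can be chosen to satisfy the conditions of [1] as well. Taking $p=\exp(-(q/C)^{1/3})$ for large $q$ gives the right inequality in (1).

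## 6 Conclusion

With exact steps, SMOP tolerates a fixed probability of model failure that does not depend on the number of variables. In the worst case this probability must decay faster than any power of the number of objectives, even for convex problems with a single unreliable model.

The bounds in (1) do not match, and the correct power of $q$, between $1/3$ and $1$, remains open. Theorem 1 makes no claim about steps that satisfy only (2). The failures in Theorem 2 are biased and depend on the past, as the framework of [1] permits. Better bounds may therefore hold for models built by independent subsampling.
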